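# On non-monotone coordinate search: near-global minima of composite partially separable functions with linearly many evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that the usual non-monotone (NM) acceptance rules solve a large class of non-convex box constrained problems to near-global optimality. The objective is a smooth convex function of Lipschitz partially separable functions, whose common interaction graph has bounded degree and small separators. The algorithm is a random coordinate search on a fixed mesh. It starts at a uniformly random point, rounds function values to a fixed precision, and knows nothing about the structure. For every $\varepsilon>0$ there is a memory length, independent of the number $n$ of variables, with which the max rule, the averaged rule and the great deluge rule all come within $\varepsilon n$ of the global minimum on the mesh after $O(n)$ evaluations. For large $n$ the probability of failure is exponentially small. No temperature is involved, and the reference value never increases. As a consequence we obtain nearly feasible, nearly optimal points of non-convex programs with a fixed number of dense constraints of the same partially separable form. The constants in our bounds are at least exponential in $1/\varepsilon$.

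**Keywords:** non-monotone; derivative free; global optimization; space decomposition; partial separability; discrete quasi-minimal points

**AMS Subject Classification:** 90C56; 90C26; 60J10

## 1. Introduction

We study the box constrained optimization problem (BCOP)

$$\min_{x\in\mathcal F}f(x),\qquad \mathcal F=[0,1]^n,$$

when $n$ is large, $f$ is not convex, and only function values are available. An NM search compares each trial value with a reference value $\varphi_i\ge f(x_i)$, so it may move uphill.

García-Palomares, García-Urrea and Rodríguez-Hernández [9] proved that such searches have Karush–Kuhn–Tucker limit points under the hypotheses needed by monotone searches. They also advise lowering $\varphi_i$ slowly when a global minimum is wanted [9, Sections 4.1 and 4.6]. Our objective is to turn that advice into a theorem.

The main examples are the functions

$$f(x)=n\,\Psi\big(F_1(x)/n,\dots,F_s(x)/n\big),\tag{1}$$

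where $\Psi$ is smooth and convex. The $F_j$ are Lipschitz, possibly non-convex and non-smooth, and partially separable on a graph of bounded degree with small separators. Through $\Psi$, every variable may interact with every other.

We scale $f$ to be $1$-Lipschitz in the $1$-norm. A monotone search can then stop at a value that exceeds the minimum by a fixed multiple of $n$. Theorem 4.2 shows that an NM coordinate search on a fixed mesh, with a random start and rounded values, reduces this excess over the mesh minimum to $\varepsilon n$ in $O(n)$ evaluations, with high probability for large $n$. The memory that it needs does not depend on $n$. The theorem covers every non-increasing rule that meets a memory condition and a progress condition, however the rule depends on the past.

The rest of this section gives background and the assumptions on $f$. Section 2 describes the algorithm, Section 3 studies the sublevel sets, and Section 4 proves convergence. Section 5 shows why the assumptions are needed, and Section 6 contains final remarks.

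### 1.1 Notation

Superscripts denote components, the subscript $i$ denotes iterations, and $N=\{1,\dots,n\}$. An unmarked norm is the $1$-norm, $a_+=\max(a,0)$, and $H$ is Shannon entropy with natural logarithms.

Fix an integer $m\ge2$ and put

$$\tau=\frac1{m-1},\qquad \mathcal M=\{0,\tau,\dots,1\}^n,\qquad f_*=\min_{\mathcal M}f=f(x_*),\qquad \mathcal K_u=\{x\in\mathcal M:f(x)\le u\}.$$

A *step* along $k$ is a move from $x\in\mathcal M$ to $x\pm\tau e_k\in\mathcal M$. If $f$ is $1$-Lipschitz on $\mathcal F$, then $f_*\le\min_{\mathcal F}f+\tau n/2$.

### 1.2 Non-monotone rules

Grippo, Lampariello and Lucidi [12] take the largest of several recent function values as the reference. Zhang and Hager [20] take a weighted average, as does [9]. Dueck's great deluge method [8] lowers the reference by a small fixed amount.

NM direct search was proposed for global optimization in [10]. Ding, Tran and Vicente [7] recently proved that, on smooth functions, the max rule has the same order of complexity for stationarity as monotone direct search. Asymptotic results for the related threshold accepting method appear in [2]. We know of no published polynomial bound for near-global optimality of these rules on a class such as (1).

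Following [9], a point where no trial step is acceptable is called a *discrete quasi-minimal point* (DQP). At a fixed stepsize, a search with non-increasing reference values never leaves a DQP.

### 1.3 Space decomposition

Let $\Gamma$ be a graph on $N$, and let $N[k]$ consist of $k$ and its neighbours. A function is *$\Gamma$-separable* if it is a sum of terms, each depending only on the variables of one clique of $\Gamma$. We use two properties of such a function:

- The change caused by a step along $k$ depends only on the variables in $N[k]$.
- Changes made on disjoint, mutually non-adjacent sets of variables add up.

Decomposition yields approximation schemes for problems on a known planar graph [4,17]. The near convexity of large sums is also classical [3]. Both ideas enter our analysis, but neither enters the algorithm.

### 1.4 Randomized acceptance

The closest earlier result is that of Skachkov and Dorn [19], who show that single-vertex Metropolis dynamics is an efficient approximation scheme on graphs excluding a fixed minor. Independent sets in forests had been treated in [5]. The principle that local equilibrium is useful long before a chain mixes underlies Holley's free energy method [14] and is developed in [18].

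Those arguments rely on a temperature and a fixed reversible measure. An NM search has neither. It can climb only by spending a decrease obtained earlier, its threshold depends on its own trajectory, and one visit to a DQP traps it for good. For constant $\varphi_i$ it is Creutz's microcanonical walk [6].

Our main task is therefore to show that an adaptively falling threshold does not trap the walk prematurely. Our guarantee is additive and assumes bounded degree, so it does not contain the result of [19].

### 1.5 Assumptions on the objective

Fix an integer $D\ge1$, a number $\lambda\ge0$ and a function $q:(0,1)\to\mathbb N$, all independent of $n$.

**A1** Every set $N[k]$ has at most $D$ elements. For each $\delta\in(0,1)$, one can delete at most $\delta n$ vertices of $\Gamma$ so that every remaining component has at most $q(\delta)$ vertices.

**A2** For each $x\in\mathcal M$ there is a $\Gamma$-separable, $1$-Lipschitz function $h_x\le f$ on $\mathcal M$ with $h_x(x)=f(x)$ and

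$$|(f-h_x)(y)-(f-h_x)(z)|\le\frac\lambda n\,\|y-z\|\max\{\|y-x\|,\|z-x\|\},\qquad y,z\in\mathcal M.\tag{2}$$

A1 holds, with $q$ polynomial in $1/\delta$, for chains, for grids of fixed dimension, and for bounded degree graphs that are planar or exclude a fixed minor [1,17].

Under A2 the function $f=\max_xh_x$ is $1$-Lipschitz, and

$$0\le f(y)-h_x(y)\le\lambda\|y-x\|^2/n.\tag{3}$$

Every $\Gamma$-separable, $1$-Lipschitz function satisfies A2 with $\lambda=0$.

**Proposition 1.1** *Let $F_1,\dots,F_s$ be $\Gamma$-separable and $1$-Lipschitz, with $s$ arbitrary. Let $\Psi$ be convex and differentiable. Suppose that $\|\nabla\Psi(a)\|\le1$ and $\|\nabla\Psi(a)-\nabla\Psi(a')\|\le\lambda\|a-a'\|_\infty$ on the convex hull of $F(\mathcal M)/n$. Then (1) satisfies A2.*

*Proof* Take $h_x(y)=f(x)+\nabla\Psi(F(x)/n)^{\mathrm T}(F(y)-F(x))$. Convexity gives $h_x\le f$. The mean value theorem on the segment between $F(y)/n$ and $F(z)/n$ gives (2). ■

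## 2. Sequential algorithm

Fix a precision $\sigma$ with $1/\sigma\in\mathbb N$. The algorithm sees the rounded values $\bar f=\sigma\lceil f/\sigma\rceil$. Rounding changes nothing when $f$ takes values in $\sigma\mathbb Z$.

Draw $x_0$ uniformly from $\mathcal M$, set $\varphi_0=\bar f(x_0)$, and repeat

$$\left.\begin{array}{l}
\text{Draw }d_i\text{ uniformly from }\{\pm e_1,\dots,\pm e_n\}\text{ and put }y=x_i+\tau d_i\\
\text{IF }y\in\mathcal M\text{ AND }\bar f(y)\le\varphi_i\\
\qquad x_{i+1}=y\quad\text{(success)}\\
\text{ELSE}\\
\qquad x_{i+1}=x_i\\
\text{ENDIF}\\
\text{Choose }\varphi_{i+1}
\end{array}\right\}\tag{4}$$

The direction $d_i$ is independent of everything chosen before it. The reference values may depend on the past in any way, subject to three conditions with parameters $J,Q\in\mathbb N$ and $\sigma'\in(0,1]$.

**A3** $\bar f(x_{i+1})\le\varphi_{i+1}\le\varphi_i$ for all $i$.

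**A4** (Memory) $\varphi_{i+j}\ge f(x_i)-1$ for all $i$ and $0\le j\le J$.

**A5** (Progress) If $\varphi_i\le w$, iterations $i,\dots,i+Q-1$ succeed, and $\bar f(x_j)\le w-\sigma$ for $i<j\le i+Q$, then $\varphi_{i+Q}\le w-\sigma'$.

**Proposition 2.1** *Leave $\varphi_i$ unchanged after a failure. Each of the following updates after a success satisfies A3–A5.*

1. *Max rule: $\varphi_{i+1}$ is the largest value of $\bar f$ at the last $Q$ accepted points, where $Q>J$ and $x_0$ counts as accepted.*
2. *Averaged rule: $\varphi_{i+1}=\beta_i\varphi_i+(1-\beta_i)\bar f(x_{i+1})$, where $1-J^{-2}\le\beta_i\le\bar\beta<1$.*
3. *Great deluge: $\varphi_{i+1}=\max\{\varphi_i-\eta,\bar f(x_{i+1})\}$, where $0<\eta\le1/J$.*

*Proof* A3 is immediate, and so is A4 for the first and third rules. For the second rule, the $J$ iterates after $x_i$ have values at least $f(x_i)-J$. Hence $(f(x_i)-\varphi_{i+j})_+$ starts at zero and grows by at most $1/J$ per iteration for $j\le J$.

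A5 holds with $\sigma'=\sigma$ for the first rule. For the other two it holds with $Q=1$ and with $\sigma'=(1-\bar\beta)\sigma$ and $\sigma'=\min(\eta,\sigma)$, respectively. ■

*Remark 2.2* Put $u_i=\sigma\lfloor\varphi_i/\sigma\rfloor$. The test in (4) says that $y\in\mathcal K_{u_i}$. The thresholds $u_i\in\sigma\mathbb Z$ do not increase, and $f(x_i)\le u_i\le\varphi_i\le f_*+2n$.

## 3. Sublevel sets

Assume A1–A2 and fix $\varepsilon\in(0,1]$. From now on, "for large $n$" refers to a bound that depends only on the fixed parameters, and not on $f$ or $\Gamma$. Put

$$\rho=\frac{\varepsilon\tau}8,\qquad r=\frac{\varepsilon}{100(1+\lambda)D^6m^{2D+\tau/\varepsilon}}.\tag{5}$$

Let $R(x,a)$ be the set of coordinates along which some step from $x$ lowers $f$ by at least $a$. Define

$$\mathcal W=\{x:|R(x,\rho)|\ge rn\},\qquad \mathcal W'=\{x:|R(x,2\rho)|\ge2rn\},$$

$$\mathcal B=\{x\in\mathcal M\setminus\mathcal W':f(x)>f_*+\varepsilon n\}.$$

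The set $\mathcal B$ contains every DQP that is not nearly optimal. We show that it is exponentially small on the natural scale of a sublevel set, and that small subsets of $\mathcal W$ cannot confine the walk. The first lemma fixes the scale.

**Lemma 3.1** *Let $\ell\ge f_*+\varepsilon n$. There is $b\in[0,(\log m)/\varepsilon]$ such that the law $\pi(x)\propto e^{-bf(x)}$ on $\mathcal M$ and its entropy $S$ satisfy*

$$\mathbb E_\pi f\le\ell,\qquad \pi(x)\ge e^{-S}\quad\text{for }x\in\mathcal K_\ell.$$

*Proof* For every $b\ge0$ we have $\pi(x)\le e^{-b(f(x)-f_*)}$, so $b(\mathbb E_\pi f-f_*)\le H(\pi)\le n\log m$. Thus $\mathbb E_\pi f\le\ell$ when $b=(\log m)/\varepsilon$.

Take the least $b\ge0$ with this property. Either $b=0$ or $\mathbb E_\pi f=\ell$. The claim follows from $\log\pi(x)=-S+b(\mathbb E_\pi f-f(x))$. ■

For the rest of this section, $\ell$, $b$, $\pi$ and $S$ are as in Lemma 3.1.

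**Lemma 3.2** *If $rn\ge1$, then $|\mathcal B\cap\mathcal K_\ell|\le e^{S-rn}$.*

*Proof* It suffices to prove $\pi(\mathcal B)\le e^{-rn}$. We modify each point of $\mathcal B$ in many ways and show that few of the modifications coincide. Put $j=\lceil rn\rceil\le2rn$.

Fix $x\in\mathcal B$ and write $h=h_x$. Let $w_k\le\tau$ be the largest absolute change of $h$ in any step along $k$. Since

$$\varepsilon n<h(x)-h(x_*)\le\sum_kw_k/\tau,$$

at least $\varepsilon n/2$ coordinates have $w_k\ge\varepsilon\tau/2=4\rho$. Among them choose greedily a set $I(x)$ of at least $\varepsilon n/(2D^3)$ coordinates at mutual distance at least $4$ in $\Gamma$.

For $k\in I(x)$, at most $D/\tau$ steps within $N[k]$ lead from $x$ to a point where one more step, along $k$, changes $h$ by $w_k$ in absolute value. On this path take the first step that changes $h$ by at least $4\rho$ in absolute value. Let $x[k]$ be its endpoint with the larger value of $h$. Then

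$$h(x[k])\le h(x)+\varepsilon D/2+\tau,$$

and a step from $x[k]$ along some coordinate of $N[k]$ lowers $h$ by at least $4\rho$.

For each $I\subseteq I(x)$ with $|I|=j$, form $z$ by making all the modifications $x\to x[k]$, $k\in I$. They take place on disjoint, non-adjacent sets, and $\|z-x\|\le jD$. By (3) and (5), $f(z)\le f(x)+j(\varepsilon D+\tau)$. Hence

$$\pi(x)\le m^{j(D+\tau/\varepsilon)}\pi(z).\tag{6}$$

By (2), in a step from $x$ or from $z$ the changes of $f$ and $h$ differ by at most $\lambda\tau(jD+1)/n\le\rho/2$. This has two consequences:

- Each $N[k]$ with $k\in I$ meets $R(z,3\rho)$.
- Every element of $R(z,3\rho)$ at distance more than $2$ from $I$ belongs to $R(x,2\rho)$.

The second gives $|R(z,3\rho)|\le2rn+jD^2\le3jD^2$. By the first, $I$ lies in a set of at most $3jD^3$ coordinates that is determined by $z$. Given $z$ and $I$, there are at most $m^{jD}$ choices of $x$. So each $z$ arises from at most $(3eD^3m^D)^j$ pairs $(x,I)$.

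Each $x\in\mathcal B$ has at least $(\varepsilon/(4D^3r))^j$ choices of $I$. Summing (6) over all pairs gives

$$\pi(\mathcal B)\le\big(12eD^6m^{2D+\tau/\varepsilon}r/\varepsilon\big)^j\le(0.12e)^j\le e^{-rn}.\qquad■$$

Let $P_u$ be the transition matrix on $\mathcal K_u$ of iteration (4) with constant threshold $u$. Each step within $\mathcal K_u$ has probability $1/(2n)$, and the remaining mass is on the diagonal. Thus $P_u$ is symmetric. The set $\mathcal K_u$ need not be connected.

**Lemma 3.3** *There is $\kappa\in(0,1)$, depending only on $\varepsilon,\tau,D,\lambda,q(\cdot)$, with the following property for large $n$. If $u\ge\ell$, $\mathcal A\subseteq\mathcal K_u\cap\mathcal W$ and $|\mathcal A|\le e^{S-rn/2}$, then*

$$\sum_{x\in\mathcal A}\ \sum_{y\in\mathcal K_u\setminus\mathcal A}P_u(x,y)\ge\kappa|\mathcal A|.$$

*Proof* Assume $\mathcal A\ne\emptyset$ and put

$$\omega=1+\log m,\quad\theta=\frac r{8\omega},\quad\delta=\frac{\varepsilon\theta}2,\quad q=q(\delta),\quad t=\Big\lceil\frac{128q^3\omega}{r\delta^2\rho}\Big\rceil.$$

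By A1, deleting a set $Z$ with $|Z|\le\delta n$ leaves mutually non-adjacent blocks $M_1,\dots,M_p$ of size at most $q$. Note that $n/(2q)\le p\le n$. Take $n\ge\max\{2qt,\lambda(tq)^2/\rho\}$.

Let $G$ be a uniformly random set of $t$ block indices. The *fibre* $\mathcal L(x,G)$ consists of the mesh points that agree with $x$ outside these blocks. It has at most $m^{tq}$ points, and (3) gives

$$h_x\le f\le h_x+\rho\quad\text{on }\mathcal L(x,G).\tag{7}$$

Call a point $z$ of this fibre *deep* if $h_x(z)\le u-q-1$. Let $\nu(x,G)$ be the number of deep points, and write $\log^+\nu=\log\max(\nu,1)$.

*(i) Fibres contain few points of $\mathcal A$.* Let $X$ be uniform on $\mathcal A$ and independent of $G$. For fixed $G$, the mean of $\log|\mathcal A\cap\mathcal L(X,G)|$ is the entropy of the chosen blocks of $X$ given its other coordinates. As in Han's inequality [13], the chain rule bounds this by

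$$\sum_{j\in G}H\big(X^{M_j}\mid X^Z,X^{M_1},\dots,X^{M_{j-1}}\big).$$

Averaging over $G$ yields

$$\mathbb E\log|\mathcal A\cap\mathcal L(X,G)|\le\frac tp\log|\mathcal A|\le\frac tp\Big(S-\frac{rn}2\Big).\tag{8}$$

*(ii) Fibres contain many deep points.* Let $Y$ equal $x_*$ with probability $\theta$, and otherwise be drawn from $\pi$. Then $\mathbb Ef(Y)\le\ell-\theta\varepsilon n\le u-2\delta n$. Concavity and subadditivity of entropy give

$$\sum_jH(Y^{M_j})\ge(1-\theta)S-\delta n\omega\ge S-rn/4.$$

Fix $x\in\mathcal A$. Let $\Delta_j$ be the change of $h_x$ when block $j$ of $x$ is replaced by $Y^{M_j}$, so $|\Delta_j|\le q$. Replacing all blocks gives a point within distance $\delta n$ of $Y$. Since $h_x\le f$,

$$f(x)+\sum_j\mathbb E\Delta_j\le\mathbb Ef(Y)+\delta n\le u-\delta n.$$

Now form $z\in\mathcal L(x,G)$ by drawing the blocks in $G$ independently, each with the law of the corresponding block of $Y$. Over the choice of both $G$ and $z$,

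$$\mathbb Eh_x(z)\le f(x)+\frac tp\big(u-f(x)-\delta n\big)\le u-t\delta.$$

The variance of $h_x(z)$ is at most $tq^2$, because sampling without replacement makes distinct terms non-positively correlated. Since $t\delta\ge2(q+1)$, Chebyshev's inequality shows that $z$ fails to be deep with probability at most $4q^2/(t\delta^2)$.

For fixed $G$, conditioning on whether $z$ is deep gives

$$\sum_{j\in G}H(Y^{M_j})\le\log2+\log^+\nu(x,G)+tq\omega\,\mathbb P(z\text{ is not deep}\mid G).$$

Therefore

$$\mathbb E_G\log^+\nu(x,G)\ge\frac tp\Big(S-\frac{rn}4\Big)-\frac{5q^3\omega}{\delta^2}.\tag{9}$$

By (8) and (9), the variable $\log^+\nu(X,G)-\log|\mathcal A\cap\mathcal L(X,G)|$ has mean at least $tr/4-5q^3\omega/\delta^2\ge tr/8$. It never exceeds $tq\omega$. So with probability at least $r/(8q\omega)$ it is positive, and then the fibre contains a deep point outside $\mathcal A$.

*(iii) Deep points can be reached.* Since $x\in\mathcal W$, at least $(r-\delta)n/q\ge rp/(2q)$ blocks meet $R(x,\rho)$. The number of these in $G$ is hypergeometric, with mean at least $tr/(2q)$ and variance at most its mean. It is therefore at least $tr/(4q)\ge(q+1)/\rho$, except with probability at most $8q/(tr)\le r/(16q\omega)$.

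In that case take, in each of these blocks, one step that lowers $f$ from $x$ by at least $\rho$. Each lowers $h_x$ by at least $\rho$, and these decreases add up. By (7) the path stays in $\mathcal K_u$, and it ends at a deep point.

Any two deep points are also joined within $\mathcal K_u\cap\mathcal L(x,G)$. Change one block at a time, beginning with the blocks whose change lowers $h_x$. The point reached after each block is deep. While a block is being changed we have $h_x\le u-1$, hence $f\le u$ by (7).

*(iv) Counting exits.* Let $E$ be the number of steps from $\mathcal A$ to $\mathcal K_u\setminus\mathcal A$. By (ii) and (iii), with probability at least $r/(16q\omega)$ the fibre $\mathcal L(X,G)$ contains such a step. A given step lies in the fibre of at most $\binom{p-1}{t-1}m^{tq}$ pairs $(x,G)$. Thus

$$E\binom{p-1}{t-1}m^{tq}\ge\frac r{16q\omega}\,|\mathcal A|\binom pt.$$

The sum in the statement equals $E/(2n)$. The lemma follows with $\kappa=rm^{-tq}/(64q^2\omega t)$. ■

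Let $T_u$ be the matrix on $\mathcal M$ that agrees with $P_u$ when both points lie in $\mathcal K_u\cap\mathcal W$, and is zero otherwise. Put

$$\gamma=1-\kappa^2/2,\qquad v=2e^{-S+rn/2}.$$

The next lemma uses Cheeger's argument [16] and a truncation familiar from spectral profile bounds [11].

**Lemma 3.4** *For large $n$, let $g\ge0$ satisfy $\sum g\le1$, and let $w_1,\dots,w_J\ge\ell$. Then*

$$\|T_{w_J}\cdots T_{w_1}g\|_2\le\gamma^J\|g\|_2+\Big(v\sum g\Big)^{1/2}.$$

*Proof* Let $u\ge\ell$, and let $\mathcal U\subseteq\mathcal K_u\cap\mathcal W$ have at most $2/v$ points. For $\psi\ge0$ supported on $\mathcal U$, apply Lemma 3.3 to the sets $\{\psi^2>a\}$ and integrate over $a>0$. With the Cauchy–Schwarz inequality this gives

$$\kappa\|\psi\|_2^2\le\frac12\sum_{x,y}P_u(x,y)|\psi(x)^2-\psi(y)^2|\le\sqrt2\,\|\psi\|_2\big(\|\psi\|_2^2-\psi^{\mathrm T}P_u\psi\big)^{1/2}.$$

So $\psi^{\mathrm T}P_u\psi\le\gamma\|\psi\|_2^2$. The restriction of $P_u$ to $\mathcal U$ is symmetric with non-negative entries, so its norm is at most $\gamma$.

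Put $g'=T_ug$. Row and column sums of $T_u$ are at most $1$. Hence $\sum g'\le\sum g$ and $(g'-v)_+\le T_u(g-v)_+$. Each of $g$ and $g'$ exceeds $v$ at no more than $1/v$ points. Taking for $\mathcal U$ those of these points that lie in $\mathcal K_u\cap\mathcal W$, we obtain

$$\|(g'-v)_+\|_2\le\gamma\|(g-v)_+\|_2.$$

Apply this $J$ times. The final vector $g''$ equals $(g''-v)_++\min(g'',v)$, and $\|\min(g'',v)\|_2^2\le v\sum g$. ■

## 4. Convergence to near-global minima

Lemma 3.4 applies to thresholds fixed in advance, whereas the $u_i$ depend on the trajectory. The memory condition closes this gap. During $J$ iterations the rule has only polynomially many effective choices in $J$, while the contraction is exponential in $J$.

Choose $J$ so that

$$\Lambda\gamma^J\le\frac12,\qquad\text{where }\Lambda=\frac{6J}\sigma(J+1)^{3/\sigma}.\tag{10}$$

This choice is independent of $n$. Let $i_*$ be the first $i$ with $f(x_i)\le f_*+\varepsilon n$, and put $i_*=\infty$ if there is none.

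**Proposition 4.1** *Assume A1–A4 and (10). For large $n$ and every $L\in\mathbb N$,*

$$\mathbb P\big(x_i\notin\mathcal W\text{ for some }i\le L\text{ with }i<i_*\big)\le9\Lambda(L+1)\frac n\sigma\,e^{-rn/4}.$$

*Proof* First, a point within $J$ steps of $x\in\mathcal W'$ lies in $\mathcal W$. Indeed, the steps alter the variables of at most $JD$ sets $N[k]$. For every other $k$, the increments of $h_x$ along $k$ are unchanged, and by (2) those of $f$ change by at most $\lambda(J+2)/n$. For large $n$ we have $JD\le rn$ and $\lambda(J+2)/n\le\rho$.

Call the multiples of $J$ *checkpoints*. Fix $\ell\in\sigma\mathbb Z$ with $\ell\ge f_*+\varepsilon n$, and take the corresponding $S$ and $v$. For a checkpoint $a$ define

$$g_a(x)=\mathbb P\big(x_a=x,\ u_a\ge\ell,\ x_{a'}\in\mathcal W'\text{ for all checkpoints }a'<a\big).$$

We claim that

$$\|g_{a+J}\|_2\le\Lambda\big(\gamma^J\|g_a\|_2+\sqrt v\big).\tag{11}$$

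Consider a trajectory counted by $g_{a+J}$. It is also counted by $g_a$, and $x_a,\dots,x_{a+J}\in\mathcal W$. Write $u=u_{a+J}\ge\ell$. There are two cases.

*Case 1: $f(x_a)<u-J$.* None of the $J$ trials is rejected because of its value. The trajectory follows the walk with the constant threshold $\bar u=\max(\ell,\max_{\mathcal M}f)$.

*Case 2: $f(x_a)\ge u-J$.* By A4, $f(x_i)\le u+2$ for $a\le i\le a+J$. All trial values are thus at most $u+3$, and replacing $u_i$ by $\min(u_i,u+3)$ changes no decision. The new thresholds have the form $u+c_1,\dots,u+c_J$, where $c$ is a non-increasing sequence in $\{0,\sigma,\dots,3\}$. There are at most $(J+1)^{3/\sigma}$ such sequences. Moreover, $x_a$ and $x_{a+J}$ lie in the band $\{u-2J\le f\le u+2\}$. Let $\chi_u$ be the indicator of this band.

The directions $d_a,\dots,d_{a+J-1}$ are independent of the history that defines $g_a$. A union bound over the deterministic threshold sequences just listed gives, pointwise,

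$$g_{a+J}\le T_{\bar u}^Jg_a+\sum_c\ \sum_{u\in\sigma\mathbb Z,\ u\ge\ell}\chi_u\,T_{u+c_J}\cdots T_{u+c_1}(\chi_ug_a).$$

Every point lies in at most $5J/\sigma$ bands. For fixed $c$, Lemma 3.4 therefore bounds the norm of the inner sum by

$$\sqrt{\frac{5J}\sigma}\,\Big(\sum_u\Big[\gamma^J\|\chi_ug_a\|_2+\big(v\textstyle\sum\chi_ug_a\big)^{1/2}\Big]^2\Big)^{1/2}\le\dfrac{5J}\sigma\big(\gamma^J\|g_a\|_2+\sqrt v\big).$$

The last step uses Minkowski's inequality and the same overlap bound. Summing over $c$ and applying Lemma 3.4 to the first term proves (11).

The start is uniform, so $\|g_0\|_2\le m^{-n/2}\le\sqrt v$. By (10), (11) and induction, $\|g_a\|_2\le2\Lambda\sqrt v$ at every checkpoint. Lemma 3.2 and the Cauchy–Schwarz inequality now give

$$\sum_{x\in\mathcal B\cap\mathcal K_\ell}g_a(x)\le2\Lambda\sqrt v\,e^{(S-rn)/2}\le3\Lambda e^{-rn/4}.\tag{12}$$

Suppose the event in the statement occurs. Then there is a first checkpoint $a$ with $x_a\notin\mathcal W'$, and it satisfies $a\le L$ and $a<i_*$. Hence $x_a\in\mathcal B$, and the trajectory is counted in (12) with $\ell=u_a$. There are at most $L+1$ choices of $a$ and, by Remark 2.2, at most $3n/\sigma$ choices of $\ell$. ■

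**Theorem 4.2** *Fix $\varepsilon\in(0,1]$, $\tau$, $\sigma$, $D$, $\lambda$ and $q(\cdot)$. Let $\rho$, $r$ and $J$ be given by (5) and (10). For any $Q$ and $\sigma'$ there are constants $C$ and $n_0$ with the following property. If $n\ge n_0$ and A1–A5 hold, then with probability at least $1-e^{-rn/5}$ iteration (4), started uniformly on $\mathcal M$, satisfies both statements below.*

1. *It finds a point with $f(x_i)\le f_*+\varepsilon n$ within $Cn$ iterations, each of which uses at most one function value.*
2. *At every iterate before the first such point, at least $rn$ coordinates admit a step that lowers $f$ by at least $\rho$. In particular, none of these iterates is a DQP.*

*Proof* Put $Q'=\lceil\sigma/\rho\rceil+Q$ and $\alpha=(r/2)^{Q'}$, and split the iterations into periods of length $Q'$.

Suppose that in a period starting at $i$ every trial is a step that lowers $f$ by at least $\rho$. All these trials succeed. After the first $\lceil\sigma/\rho\rceil$ of them, $\bar f$ is at most $\varphi_i-\sigma$. By A5 with $w=\varphi_i$, the period lowers the reference value by at least $\sigma'$. Since $f_*\le\varphi_i\le f_*+2n$, there are at most $2n/\sigma'$ such periods.

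Call iteration $i$ *favourable* if $x_i\notin\mathcal W$ or its trial is a step that lowers $f$ by at least $\rho$. Given the past, this has probability at least $r/2$. A whole period is thus favourable with conditional probability at least $\alpha$.

Consider the first $\lceil8n/(\alpha\sigma')\rceil$ periods. They contain $L\le Cn$ iterations, where

$$C=\frac{9Q'}{\sigma'}\Big(\frac2r\Big)^{Q'}.\tag{13}$$

By comparison with a binomial variable and Chernoff's bound, at least $4n/\sigma'$ of these periods are favourable, except with probability at most $e^{-n}$. In that case $x_0,\dots,x_L$ cannot all lie in $\mathcal W$. Outside the event of Proposition 4.1, it follows that $i_*\le L$ and that $x_i\in\mathcal W$ for all $i<i_*$.

The two exceptional probabilities add up to at most $e^{-rn/5}$ for large $n$. ■

The theorem applies to each rule in Proposition 2.1. It also allows constraints that involve all the variables, of the kind tested numerically in [9, Section 5.2.4].

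**Corollary 4.3** *Fix $s\in\mathbb N$ and $\eta\in(0,1]$. Let $\Gamma$ satisfy A1, and let $F_0,\dots,F_s$ be $\Gamma$-separable and $1$-Lipschitz on $\mathcal F$. Suppose that*

$$F^*=\min\{F_0(x):x\in\mathcal F,\ F_1(x)\le0,\dots,F_s(x)\le0\}$$

*has a feasible point. Put $\mu=2/\eta^2$ and*

$$f=\frac1{1+2\mu s}\Big(F_0+\frac\mu n\sum_{j=1}^s(F_j)_+^2\Big).$$

*There are $\tau$ and $J$, independent of $n$, for which (4), with any rule of Proposition 2.1 with fixed parameters, finds in $O(n)$ iterations a point satisfying*

$$F_0(x)\le F^*+\eta n,\qquad F_j(x)\le\eta n\quad(j=1,\dots,s).$$

*For large $n$ the probability of failure is exponentially small in $n$.*

*Proof* Feasibility implies $F_j\le n$ on $\mathcal F$ for $j\ge1$. Hence Proposition 1.1 applies with $\lambda=1$, and $f$ is $1$-Lipschitz on $\mathcal F$. Take $\varepsilon=\eta/(2+4\mu s)$ and $\tau\le\varepsilon$. Theorem 4.2 gives a point with

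$$F_0(x)+\frac\mu n\sum_{j=1}^s F_j(x)_+^2\le F^*+\eta n.$$

Since $F_0(x)\ge F^*-n$, the sum of squares is at most $2n^2/\mu=\eta^2n^2$. ■

*Remark 4.4* Fix $D$ and $\lambda$, let $q(\delta)$ be polynomial in $1/\delta$, and take $1/\tau=1/\sigma=\lceil1/\varepsilon\rceil$. Then $1/r$, $t$ and $\log(1/\kappa)$ are polynomially bounded in $1/\varepsilon$, so $J=\exp(\mathrm{poly}(1/\varepsilon))$ suffices. By (13), the same type of bound holds for $C$ under the averaged rule with $\beta_i=1-J^{-2}$ and under the great deluge with decrement $1/J$. For the max rule with $Q=J+1$, our bound on $C$ is doubly exponential.

## 5. Need for the assumptions

### 5.1 Memory

The memory must grow as $\varepsilon$ decreases, even for separable functions. The case $Q=1$ below is monotone search.

**Proposition 5.1** *Take $m=3$, $\sigma=1/4$ and the max rule with $Q$ stored values. If $20Q$ divides $n$, there is a separable $1$-Lipschitz function for which*

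$$\mathbb P\Big(\inf_if(x_i)>f_*+\frac n{640Q}\Big)\ge\frac1{16}.$$

*Proof* Call the first $n'=n/(20Q)$ coordinates active. Let $f(x)=\sum_{k\le n'}\psi(x^k)$, where $\psi(0)=1/4$, $\psi(1/2)=1/2$ and $\psi(1)=0$. Then $\bar f=f$ and $f_*=0$. Let $U$ and $V$ count the uphill and downhill steps up to a fixed time.

An uphill step is possible only if one of the last $Q-1$ successes was downhill. Each iteration is an active trial with probability $1/(20Q)$, and an inactive success with conditional probability at least $19/40$. After a downhill step, the expected number of active trials before $Q$ inactive successes is therefore at most $2/19$. Hence $\mathbb EU\le\mathbb EV/5$.

Every downhill step leaves the value $1/2$, so $\mathbb EV\le n'/3+\mathbb EU$. It follows that $\mathbb EU\le n'/12$ for every time horizon.

In expectation, at least $n'/4$ active coordinates thus start at $0$ and never move. So $\mathbb E\inf_if(x_i)\ge n'/16$. Since $0\le f\le n'/2$, the infimum exceeds $n'/32$ with probability at least $1/16$. ■

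### 5.2 Convexity of the outer function

Let $f(x)=n\Psi(\sum_kx^k/n)$, where $\Psi$ is smooth on $[0,1]$, $|\Psi'|\le1$, and $1/2$ is a strict local minimizer that is not global. A1 holds, and the linearizations satisfy all of A2 except $h_x\le f$.

With probability tending to one, the mean of $x_0$ is $1/2+o(1)$ and $\varphi_0=n\Psi(1/2)+o(n)$. Under A3 the mean of $x_i$ then stays near $1/2$ forever. The error remains proportional to $n$, whatever the memory.

### 5.3 Separators

For some fixed $d$ there are arbitrarily large $d$-regular graphs in which every set $A$ with $|A|\le n/2$ has $\operatorname{cut}(A)\ge|A|$ outgoing edges [15]. Take $m=16d$, $c=\tau/(d+1)$, $A(x)=\{k:x^k=1\}$ and

$$f(x)=c\big(\operatorname{cut}(A(x))-|A(x)|/2\big).$$

A2 holds with $\lambda=0$, and $f_*=-cn/2$. With probability tending to one, $|A(x_0)|\le2n/m$, and so $\varphi_0\le cn/8+1$.

Whenever $|A(x)|\le n/2$ we have $f(x)\ge c|A(x)|/2$. Under A3 and for large $n$, the size $|A(x_i)|$ therefore never reaches $\lfloor n/2\rfloor$, and $f(x_i)\ge0$ for all $i$.

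## 6. Final remarks

Under A1–A2, a non-increasing reference value with a long but dimension-independent memory leads a randomly started coordinate search to a near-global minimum with linearly many evaluations. The search does not need to know the decomposition that explains its success.

In [9], a DQP is the signal to reduce the stepsize and to contact the other processors. For iteration (4), Theorem 4.2 shows that with high probability this signal does not appear until a nearly optimal point has been found. A local method can then refine the best point recorded.

Iteration (4) differs from the implementation in [9]. It uses a random start and one random coordinate direction per iteration, takes no long steps, and rounds the values instead of subtracting a forcing term. We do not know whether the rounding can be removed for general real-valued objectives. Our constants are far too large to guide the choice of parameters. For the max rule, the worst-case memory is at least of order $1/\varepsilon$, and its true order remains open.
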